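\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\operatorname{dist}}

\title{Linear optimization over ordered division rings:\\ a quasi-polynomial algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Farkas lemma stays true when the coefficients lie in a linearly ordered division ring, whose multiplication need not commute. We show that the alternative can be decided, with a certificate, by a deterministic algorithm that performs $n^{O(\log n)}$ ring operations and comparisons. Optimal solutions of a linear program and of its dual can be found within the same bound.
\end{abstract}

\noindent\textbf{Keywords:} Farkas lemma, linear programming, ordered division rings, Smale's ninth problem

\section{Introduction}

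A theorem of alternatives guarantees that one of two certificates exists. How much work does it take to find that certificate, if we may use only the axioms from which the theorem is proved? Dvorak and Kolmogorov~\cite{DK} verified in Lean a proof by Bartl~\cite{Bartl07,Bartl12} that never commutes two coefficients. Their theorem \texttt{almostFarkasBartl} specializes to the following.

\begin{theorem}[\texttt{inequalityFarkas}]\label{farkas}
Let $D$ be a linearly ordered division ring. Let $A$ be a matrix and $b$ a column over $D$. Exactly one of the following exists:
\begin{itemize}
\item a column $x\ge0$ with $Ax\le b$;
\item a row $y\ge0$ with $yA\ge0$ and $yb<0$.
\end{itemize}
\end{theorem}

Read as an algorithm, the proof makes two recursive calls per eliminated inequality and takes exponential time. Over the reals, the existence of a polynomial algorithm was Smale's ninth problem~\cite{Smale}, solved by OpenAI in 2026~\cite{OLP}. That solution is tied to commutativity. It works with logarithms of determinants, and it needs a polynomial bound on the number of independent orders of magnitude among them. Over a division ring, a matrix can produce exponentially many orders of magnitude (Section~\ref{counter}). The fastest methods known to us that do survive are the randomized simplex rules~\cite{Kalai,MSW}, which need $\exp(O(\sqrt{n\log n}))$ operations.

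Our contributions are the following.
\begin{itemize}
\item We lower this bound to $n^{O(\log n)}$, without randomness, for every linearly ordered division ring.
\item We obtain the same bound for optimization, although the usual reduction to feasibility is unavailable without commutativity.
\end{itemize}

\subsection{Deciding the alternative}

An \emph{operation} is an addition, subtraction, multiplication, inversion or comparison in $D$, or a bit operation on auxiliary data. The algorithms below are the same for all $D$.

\begin{theorem}[\texttt{quasipolyFarkas}]\label{mainF}
Let $D$ be a linearly ordered division ring. Let $A$ have $n$ rows and columns in total. A deterministic algorithm finds the vector $x$ or $y$ of Theorem~\ref{farkas} in $n^{O(\log n)}$ operations.
\end{theorem}

The algorithm looks for a rescaling of the coordinates under which the large entries of the two kinds of certificate can be told apart. Its outer recursion, on the masses of supports, comes from the mean-payoff algorithm of~\cite{OMP}. That recursion repeatedly halves the logarithmic error of the rescaling. Over $D$, halving alone never ends, so we add two devices. The first proposes exact rescalings in such a way that only polynomially many proposals can be wrong. The second finds the order of magnitude of the error in a proposal.

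\subsection{Extension to optimization}

\begin{theorem}[\texttt{quasipolyDuality}]\label{mainD}
Let $D$, $A$, $b$ and $n$ be as above. Let $c$ be a row over $D$. Consider
\[
\max\{cx : x\ge0,\ Ax\le b\}\qquad\text{and}\qquad\min\{yb : y\ge0,\ yA\ge c\}.
\]
In $n^{O(\log n)}$ operations, a deterministic algorithm finds one of the following:
\begin{itemize}
\item feasible $x$ and $y$ with $cx=yb$;
\item a Farkas certificate that one of the two programs is infeasible.
\end{itemize}
\end{theorem}

\subsection{Structure of this paper}

Section~\ref{prelim} sets up the language, and Section~\ref{statements} states two intermediate theorems. They are proved in Sections~\ref{proposals} and~\ref{separation}. Section~\ref{final} derives Theorems~\ref{mainF} and~\ref{mainD}. Section~\ref{counter} shows why the commutative methods do not transfer, and Section~\ref{related} discusses earlier work.

\section{Preliminaries}\label{prelim}

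Throughout, $n\ge2$ bounds the size of every index set, and $\poly$ denotes a fixed polynomial in $n$. The rationals are central in $D$. Rationals stored in binary will have $\poly$ bits. A power whose exponent has $\poly$ bits is computed in $D$ by repeated squaring. We write $\alpha(S)=\sum_{i\in S}\alpha_i$. The \emph{spread} of a vector is its maximum minus its minimum.

\subsection{Subspaces and tableaux}

Let $L\subseteq D^I$ be a right subspace. Let $L^\perp$ be the left subspace of all $y$ with $\sum_i y_ix_i=0$ for every $x\in L$. A set $B\subseteq I$ with complement $N$ is a \emph{basis} if there is a matrix $T$, its \emph{tableau}, with
\[
L=\{x : x_B=Tx_N\},\qquad L^\perp=\{y : y_N=-y_BT\}.
\]
A \emph{pivot} on an entry $t=T_{ik}\ne0$ exchanges $i$ and $k$. Up to sign, the new entries are $t^{-1}$, $t^{-1}T_{ik'}$, $T_{i'k}t^{-1}$ and $T_{i'k'}-T_{i'k}t^{-1}T_{ik'}$.

A \emph{scaling} is a positive vector $v$. It replaces $x_i$, $y_i$, $T_{ik}$ by $v_i^{-1}x_i$, $y_iv_i$, $v_i^{-1}T_{ik}v_k$, and $L$ by $v^{-1}L$. For $J\subseteq I$, the \emph{block} $L_J\subseteq D^J$ is the subspace whose tableau consists of the rows $B\cap J$ and columns $N\cap J$ of $T$.

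Over the opposite ring, $L^\perp$ is a right subspace. Every statement therefore has a \emph{mirror image} in which $L$ and $L^\perp$ change roles.

Until Section~\ref{final}, we handle subspaces only by pivoting, scaling and taking blocks, and we never need an entry exactly. To \emph{read} an entry $t$ means to obtain $\tilde t$ with $|\tilde t-t|\le2^{-10^9n}|t|$. This freedom is used only for Theorem~\ref{mainD}.

\subsection{Gauges}

For $u\ge2$ and $t>0$ in $D$, put
\[
\log_ut=\sup\{a/b : a,b\in\mathbb Z,\ b\ge1,\ u^a\le t^b\}\in[-\infty,\infty],
\]
and put $\log_u0=-\infty$. If $st\le ts$, then $s^bt^b\le(st)^b\le t^bs^b$, and the inequalities reverse if $st\ge ts$. Hence $\log_u(st)=\log_us+\log_ut$ unless the right side is $\infty-\infty$. This is H\"older's classical argument.

A \emph{gauge} is a function $\ell(t)=\kappa\log_u|t|$ with rational $\kappa>0$. It is monotone in $|t|$, and $\ell(t_1+\dots+t_m)\le\ell(m)+\max_i\ell(t_i)$. We write $\varphi(\ell)=\ell(4^n)$, which bounds $\ell(2)$ and $\ell(n)$. Comparing $|t|^b$ with $u^a$ tells us that $\ell(t)\ge\kappa a/b$ or that $\ell(t)\le\kappa a/b$. All our tests on gauges are of this kind, and may go either way in case of equality.

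The \emph{width} of $\ell'=\kappa'\log_{u'}|\cdot|$ in $\ell$ is $\rho=\ell(u')/\kappa'\in[0,\infty]$. The width of $\ell$ in $\ell'$ is $1/\rho$. If $\rho<\infty$, then bracketing $|t|^b$ between powers of $u'$ gives
\[
\ell(t)=\rho\,\ell'(t)\qquad\text{whenever $\ell'(t)$ is finite.}
\]
If $0<\rho<\infty$, this holds for all $t$. We call $\ell'$ \emph{finer} than $\ell$ if $\rho\le1$. Thus $\ell/2$ is twice as coarse as $\ell$.

\subsection{Views}

A \emph{view} $\Omega=(\ell,v,q)$ consists of a gauge, a scaling and a vector $q\in\mathbb Q^I$. It stands for the scaling by $v_iu^{q_i/\kappa}$, although such roots need not exist in $D$. To \emph{refine} a view by a factor $k$ means to pass to $(k\ell,v,kq)$. To \emph{coarsen} it is the reverse.

Let $0\ne x\in L$. Scale $x$ by $v$, and divide it on the right by its largest absolute entry to get $\hat x$. The \emph{height} of $i$ is $h_i=\ell(\hat x_i)-q_i$. Its \emph{depth} is $\max_kh_k-h_i$. The \emph{$r$-slice} of $x$ is the set of indices of depth at most $r$. For $y\in L^\perp$ we divide on the left and use the heights $\ell(\hat y_i)+q_i$. The \emph{level} of a tableau entry is $\ell(v_i^{-1}T_{ik}v_k)+q_k-q_i$.

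Let $\Omega'=(\ell',v',q')$ be another view. Assume that the width $\rho$ of $\ell'$ in $\ell$ and all $\ell(v_i^{-1}v_i')$ are finite. We define $\dist(\Omega,\Omega')$ as the spread of the vector $\sigma_i=\ell(v_i^{-1}v_i')+\rho q_i'-q_i$.

\begin{lemma}[\texttt{changeOfView}]\label{change}
In this situation:
\begin{enumerate}
\item[(a)] If an index has finite depth $d'$ in $\Omega'$, then its depth $d$ in $\Omega$ satisfies $|d-\rho d'|\le\dist(\Omega,\Omega')$. If $\rho>0$, then $d$ is finite exactly when $d'$ is.
\item[(b)] Let $g\ge0$. An entry of level at most $g$ in $\Omega'$ has level at most $\rho g+\dist(\Omega,\Omega')$ in $\Omega$.
\item[(c)] $\dist(\Omega,\Omega'')\le\dist(\Omega,\Omega')+\rho\dist(\Omega',\Omega'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat x'$ and $h'$ refer to $\Omega'$. By additivity, $\ell(\hat x_i')-\rho q_i'$ equals $h_i-\sigma_i$ up to a finite constant independent of $i$. It also equals $\rho h_i'$ when $h_i'$ is finite or $\rho>0$, and it never exceeds $\rho\max h'$. This gives (a).

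For (b), let $t'$ be the entry in the scaling $v'$. Its level in $\Omega$ is $\ell(t')+\rho(q_k'-q_i')+\sigma_i-\sigma_k$. The first two terms sum to at most $\rho g$.

For (c), the three vectors $\sigma$ satisfy $\sigma''=\sigma+\rho\sigma'$.
\end{proof}

\begin{lemma}[\texttt{boundedTableau}]\label{bounded}
With at most $n$ pivots we can make all levels in a given view at most $\varphi(\ell)$. Likewise, we can make all entries in a given scaling at most $4^n$ in absolute value.
\end{lemma}

\begin{proof}
Scale by $v$ and treat the rows one at a time. Write the current row as $\sum_ka_kx_k=0$, and divide it on the left by its largest absolute coefficient. Choose $k$ maximizing $\ell(a_k)+q_k$ up to the reading error, and make $k$ the basic index of this row. The row now has levels at most $\ell(2)$. The bound on the rows treated earlier grows by at most $\ell(4)$. For the second claim, maximize $|a_k|$ instead.
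\end{proof}

\subsection{Witnesses and separators}

A \emph{task} consists of a subspace $L$, a view with $\varphi(\ell)\le10^{-3}$, and positive rational \emph{masses} $\alpha,\beta\in\mathbb Q^I$.

A \emph{primal witness} is a nonzero $x\in L$ that is positive on its $100$-slice and whose $100$-slice has $\alpha$-mass at most $1$. A \emph{dual witness} is defined in the same way from $L^\perp$ and $\beta$. A \emph{separator} is a set $P\subseteq I$ that contains the $1$-slice of every primal witness and avoids the $1$-slice of every dual witness.

The \emph{rank} of the task is the least $k\ge0$ such that $(4/3)^k\alpha_i\beta_i>1$ for all $i$.

\section{Statements of the intermediate theorems}\label{statements}

\begin{theorem}[\texttt{fewProposals}]\label{few}
Let $L\subseteq D^I$ with $|I|\ge2$. Let $R=3n^4+1$. There are an integer $\Phi\le2^{2^{\poly}}$, depending only on $n$, and a procedure that plays at most $R$ rounds of the following game in $\poly$ operations and then stops.
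\begin{itemize}
\item The procedure proposes a scaling $e$ and a list of bases whose tableaux, scaled by $e$, have entries of absolute value at most $\Phi$.
\item An opponent answers with a set $S$, where $\emptyset\ne S\ne I$.
\end{itemize}
Call a basis $B$ \emph{compatible} if $|B\cap S|\ge|B'\cap S|$ for every round and every $B'$ listed in that round. When the procedure stops, there is no compatible basis $B$ whose exchanges $\{i,k\}$ leading to compatible bases form a connected graph on $I$.
\end{theorem}

\begin{theorem}[\texttt{separation}]\label{sep}
Let a task have rank $O(\log n)$ and rational data of $\poly$ bits. A separator exists and can be found in $n^{O(\log n)}$ operations.
\end{theorem}

\section{Proving the proposal theorem}\label{proposals}

\begin{proof}[Proof of Theorem~\ref{few}]
Put $m=|I|$ and $K=3n^3$. We keep a scaling $e$, bases $B_1,\dots,B_K$, the sum $z$ of their indicator vectors, and a target $\mu\in\mathbb Z^I$ with $\mu(I)=z(I)$. Initially $e=1$, all bases equal one basis from Lemma~\ref{bounded}, and $\mu=z$. To \emph{update with $S$} means to add $g_S=m1_S-|S|1_I$ to $\mu$. We repeat the following step and stop after $R$ updates.

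Sort the entries of $\mu-z$. If consecutive entries differ by at most $1$, propose $e$ and the bases, and update with the answer. Otherwise let $S$ be the set above a gap of size at least $2$. Read, in all $K$ scaled tableaux, the entries whose row is outside $S$ and whose column is in $S$.
\begin{itemize}
\item If they all vanish, update with $I\setminus S$.
\item Otherwise let $t$ be the largest absolute value read. If $t<1$, multiply $e_k$ on the right by $t^{-1}$ for all $k\in S$. Pivot on the corresponding entry in its tableau.
\end{itemize}

\emph{Cost and size.} A pivot moves one unit of $z$ across the gap, so it lowers $\|\mu-z\|^2$ by at least $2$. An update raises $\|\mu-z\|$ by at most $n^{3/2}$. There are thus $\poly$ pivots.

Let an integer $M\ge4$ bound all scaled entries. A rescaling leaves the inspected entries at most $2$. Every other entry is unchanged, shrunk or conjugated, so $M$ remains a bound. The pivot has absolute value at least $1/2$, so the next bound is $M+2M^2\le M^3$. This yields $\Phi$.

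\emph{Progress.} Consider an update with $I\setminus S$ made without the opponent. The rows $B_j\setminus S$ are independent equations on the coordinates outside $S$. The projection of $L$ to these coordinates therefore has dimension at most $|I\setminus S|-|B_j\setminus S|$. Nonbasic coordinates are free, so every basis $B$ satisfies $|B\setminus S|\ge|B_j\setminus S|$. Moreover $(\mu-z)(I\setminus S)\le0$. In a round with a proposal, $|\mu_i-z_i|\le n$ for all $i$. Hence, at every update with a set $S$ and for every compatible $B$,
\[
|B\cap S|\ge z(S)/K\qquad\text{and}\qquad\mu(S)\le z(S)+n^2.
\]

Suppose that a compatible basis has a connected graph of compatible exchanges. Take this basis and its $m-1$ neighbours along a spanning tree. Let $\mu^*$ be $K$ times the average of their indicator vectors. Some tree edge crosses $S$, so these $m$ bases do not all meet $S$ in the same number of elements. It follows that $\mu^*(S)\ge z(S)+K/m$, and
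\[
\langle\mu^*-\mu,\,g_S\rangle=m\,(\mu^*-\mu)(S)\ge K-n^3=2n^3.
\]
Since $\|g_S\|^2\le n^3$, each update lowers $\|\mu^*-\mu\|^2$ by at least $K$. Its initial value is at most $nK^2$. This allows at most $nK<R$ updates, a contradiction.
\end{proof}

The next lemma tells the opponent how to answer.

\begin{lemma}[\texttt{compatible\_of\_gap}]\label{gap}
Let a basis $B$ have all levels at most $g\ge0$ in a view $(\ell,v,q)$. Let a basis $B'$ have entries of absolute value at most $\Phi$ in a scaling $e$. Put $t_i=v_i^{-1}e_i$. Assume that
\[
\ell(t_it_k^{-1})-q_i+q_k<-g-\ell(n^2\Phi)\qquad\text{for all }i\in S,\ k\notin S.
\]
Then $|B\cap S|\ge|B'\cap S|$.
\end{lemma}

\begin{proof}
Otherwise $|N\setminus S|+|N'\cap S|<|N|=\dim L$, where $N'=I\setminus B'$. Some nonzero $x\in L$ then vanishes on both sets. Let $i$ have the largest height in $S$. Since $x_N$ is supported in $S$, every height is at most $h_i+g+\ell(n)$. In particular, $h_i$ is finite.

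Since $x_{N'}$ is supported outside $S$, some $k\notin S$ satisfies $|t_i^{-1}\hat x_i|\le n\Phi|t_k^{-1}\hat x_k|$. As $n\Phi$ is central, $|\hat x_i|\le n\Phi\,t_it_k^{-1}|\hat x_k|$. This gives $h_i<h_k-g-\ell(n)$, a contradiction.
\end{proof}

\section{Proving the separation theorem}\label{separation}

We use induction on the rank and, for equal ranks, on $|I|$.

\subsection{Direct cases and blocks}

\begin{lemma}[\texttt{directCases}]\label{direct}
A separator can be found in $\poly$ operations if the rank is $0$, if $|I|=1$, or if $\varphi(\ell)\ge10^{-7}$.
\end{lemma}

\begin{proof}
For rank $0$, take $\{i:\alpha_i\le1\}$. For $|I|=1$, take $I$ if $L\ne0$ and $\emptyset$ otherwise.

In the third case, choose a power of two $w$ with $1.1\le\ell(w)\le1.2$. Then $4^{1000n}\le w\le2^{3\cdot10^7n}$. Find integers $k_i$ with $|\ell(2^{k_i})-q_i|\le\ell(2)$, and scale by $v_i2^{k_i}$. Normalize witnesses to have largest absolute entry $1$. By Lemma~\ref{change}, a witness is at least $1/w$ on its original $1$-slice and at least $-w^{-80}$ everywhere.

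Take a tableau $T$ bounded by $4^n$, and round it to a rational $\tilde T$ with entrywise error at most $w^{-10}$. Put $i$ into $P$ if the rational system
\[
\xi\in[0,1]^I,\qquad\xi_i\ge1/w,\qquad\|\xi_B-\tilde T\xi_N\|_\infty\le w^{-9}
\]
is feasible. Feasibility of a rational system is decidable in time polynomial in its bit size~\cite{Khachiyan}.

Suppose that $i$ lies in the $1$-slice of a primal witness. The positive part of that witness solves the system over $D$. The system then has no rational Farkas certificate, so $i\in P$. Suppose instead that $i$ lies in the $1$-slice of a dual witness $y$. A solution $\xi$ would give the contradiction
\[
w^{-2}-nw^{-80}\le\sum_ky_k\xi_k=y_B(\xi_B-T\xi_N)\le w^{-8}.\qedhere
\]
\end{proof}

Given a view $(\ell,v,q)$ and a basis, the \emph{block task} on $J$ has the subspace $(v^{-1}L)_J$, the view $(\ell,1,q|_J)$ and the restricted masses.

\begin{lemma}[\texttt{restriction}]\label{restrict}
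Let $v=1$. Let $x\in L$ and $a\in\mathbb R$, and put $h_i=\ell(x_i)-q_i-a$. Assume that:
\begin{itemize}
\item $h_i\le0$ for all $i\in J$;
\item $x$ is positive on $E=\{i\in J:h_i\ge-102\}$, and $\alpha(E)\le1$;
\item $\ell(T_{ik}x_k)-q_i-a\le-103$ for all $i\in B\cap J$ and $k\in N\setminus J$.
\end{itemize}
Then every separator of the block task on $J$ contains $\{i\in J:h_i\ge-1/2\}$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi(\ell)\le10^{-3}$. Let $\xi\in L_J$ agree with $x$ on $N\cap J$, and put $h_i'=\ell(\xi_i)-q_i-a$. For all $i\in J$ we have $\ell(\xi_i-x_i)-q_i-a\le-103+\varphi$. On $E$ this gives $|\xi_i-x_i|<x_i/2$, so $\xi_i>0$ and $|h_i'-h_i|\le\varphi$. Outside $E$ it gives $h_i'\le-102+\varphi$.

Suppose that $h_i\ge-1/2$ for some $i\in J$. Then $\max h'\in[-1/2-\varphi,\varphi]$. The $100$-slice of $\xi$ therefore lies in $E$, so $\xi$ is a witness. Its $1$-slice contains $i$.
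\end{proof}

\subsection{Passes}

Fix a task $(L,\Omega_0,\alpha,\beta)$ not covered by Lemma~\ref{direct}. Unless another task is named, \emph{witness} now means a witness of this task. Its \emph{core} is its $100$-slice in $\Omega_0$, and its \emph{claim} is its $1$-slice in $\Omega_0$. A witness is \emph{heavy} in a view if its $1$-slice there has mass greater than $3/4$. A \emph{cheap call} solves a task of smaller rank.

The algorithm moves a current view. Section~\ref{alg} shows, from the step sizes alone, that this view stays within distance $40$ of $\Omega_0$ and has width $\rho\le4$ in $\Omega_0$. By Lemma~\ref{change},
\begin{equation}\label{safe}
\text{the current $r$-slice of a witness lies in its core whenever $\rho r\le60$.}
\end{equation}

A \emph{primal pass} starts from a view with $\varphi(\ell)\le10^{-6}$ and repeats the following. Compute a separator $P$ for the current view refined by $200$, with masses $(\frac43\alpha,\beta)$. Add $1/200$ to $q_i$ for each $i\in P$ whose total increase in this pass is still below $3$. Stop when nothing changes.

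A pass makes at most $600n+1$ cheap calls. Let $U$ be the set of indices whose total increase exceeds $1$. A primal witness is \emph{caught} if its final $\frac12$-slice has mass at most $3/4$.

\begin{lemma}[\texttt{pass}]\label{pass}
During a primal pass, no depth of a dual witness increases, and its initial $1$-slice avoids $U$. The initial $1$-slice of a caught primal witness lies in $U$.
\end{lemma}

\begin{proof}
By \eqref{safe}, a dual witness is a witness in every call. Only indices of depth greater than $1/200$ are raised, so its largest height never changes. Each depth thus falls by the total increase of $q_i$ and stays nonnegative. This proves the first claim.

A caught witness is a witness in the last call. An index of largest final height therefore lies in the last $P$, so it has been raised by $3$. Hence the largest height has fallen by at least $3$. Every index of initial depth at most $1$ has then been raised by at least $2$.
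\end{proof}

A \emph{dual pass} is the mirror image, and lowers $q$. Witnesses not yet caught are \emph{survivors}. A \emph{halving} consists of a primal pass, a dual pass and a refinement by $2$. By Lemma~\ref{pass}, if all survivors are heavy before a halving, then they are heavy between its passes and after it. Any sequence of halvings moves the view by distance at most $12$, measured in the starting view.

\subsection{Finding the next order of magnitude}

Let $\Lambda\le2^{\poly}$ be a power of two that is at least $500^{2n^3+2}$ and at least $\log_2(n^2\Phi)$.

\begin{lemma}[\texttt{climb}]\label{climb}
Let $(\bar\ell,v,0)$ be a view with $\varphi(\bar\ell)\le10^{-6}$. Assume that in this view every survivor is heavy and has its $2$-slice inside its core. With at most $2n^3$ cheap calls we can find a gauge $\ell^*$, finer than $\bar\ell$ and with $\varphi(\ell^*)\le10^{-6}$, such that all primal survivors are heavy in $(\ell^*,v,0)$ and one of the following holds:
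\begin{itemize}
\item $\varphi(\ell^*)\ge10^{-6}/\Lambda$;
\item we know an index $j$ whose depth in $(\ell^*,v,0)$ is at least $1/\Lambda$ for every dual survivor.
\end{itemize}
\end{lemma}

\begin{proof}
Scale so that $v=1$. Start with the multiple $\ell$ of $\log_2|\cdot|$ that has $\varphi(\ell)=10^{-6}$, a tableau bounded by $4^n$, and $P=I$. Repeat the following steps.
\begin{enumerate}
\item If $\ell$ has width at least $1/400$ in $\bar\ell$, return $\bar\ell$. Otherwise, if $n$ phases have ended, return $\ell$.
\item Compute a separator $P'$ of the block task on $P$ for the view $(\ell,1,0)$ and the masses $(\frac43\alpha,\beta)$.
\item If $P'\ne P$, replace $P$ by $P'$. If $P$ is then empty, a \emph{phase} ends and $P$ is reset to $I$.
\item If instead $P'=P$, read the entries with row in $B\setminus P$ and column in $N\cap P$. Let $\varepsilon$ be twice the largest absolute value read, or $0$ if there are no such entries. If $\varepsilon=0$, return $\bar\ell$. Otherwise pivot on the entry of largest reading and, if $\ell(\varepsilon)\le-400$, replace $\ell$ by $\log_{1/\varepsilon}|\cdot|$.
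\item Replace $\ell$ by $\ell/500$.
\end{enumerate}
Each pivot increases $|B\cap P|$, so there are at most $n^2(n+1)\le2n^3$ calls. The gauge only becomes coarser. By the pivot formulas and Step~5, every entry $t$ has $\ell(t)\le1$ at every call.

\emph{Primal survivors.} If $\bar\ell$ is returned, they are heavy by assumption. Otherwise fix a primal survivor. Its $104$-slice at one call lies in its $\frac12$-slice at the next. These nonempty sets cannot grow in all $n$ phases. So there is a phase in which the $\frac12$-slice and the $104$-slice equal one fixed set $E$ at every call.

Suppose that $\alpha(E)\le3/4$. At a call of this phase with $E\subseteq P$, Lemma~\ref{restrict} gives $E\subseteq P'$. Then the phase could not end. Hence $\alpha(E)>3/4$, and the survivor is heavy in the returned gauge.

\emph{Dual survivors.} Call an execution of Step~4 a \emph{leap} if it finds $\varepsilon=0$ or replaces the gauge. At a leap, let $\ell$ be the gauge of the call. Let $\ell^\circ$ be the finer of $\bar\ell$ and $\log_{1/\varepsilon}|\cdot|$, or $\bar\ell$ if $\varepsilon=0$. Then $\ell^\circ(\varepsilon)\le-1$, and $\ell$ has width at most $1/400$ in both $\ell^\circ$ and $\bar\ell$.

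Let $y$ be a dual survivor with largest absolute entry $1$, and put $\eta=\max_{i\in P}|y_i|$. We claim that $\ell^\circ(\eta)\le-1/2$. This is clear if $\bar\ell(\eta)<-1$, so assume $\bar\ell(\eta)\ge-1$.

Suppose that $\ell(\eta^{-1}\varepsilon)\le-103$. We apply the mirror image of Lemma~\ref{restrict} to $\eta^{-1}y$, with $J=P$ and $a=0$. The terms coming from rows outside $P$ are at most $\eta^{-1}\varepsilon$ in absolute value. An index $i\in P$ with $\ell(\eta^{-1}y_i)\ge-102$ has $\bar\ell(y_i)\ge-2$, so it lies in the core. The lemma excludes an index attaining $\eta$ from $P'$, contrary to $P'=P$.

Therefore $\varepsilon\ne0$ and $\ell(\varepsilon^{-1}\eta)<103$, which gives
\[
\ell^\circ(\eta)=\ell^\circ(\varepsilon)+\ell^\circ(\varepsilon^{-1}\eta)\le-1+103/400<-1/2.
\]

Finally, let $\ell^\circ$ belong to the last leap, or be the starting gauge if there was no leap. The returned gauge has width at most $400\cdot500^{2n^3}\le\Lambda/2$ in $\ell^\circ$. Without a leap, this is the first alternative. With a leap, any $j$ in the set $P$ of the last leap gives the second.
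\end{proof}

\subsection{The algorithm}\label{alg}

Put $H=(R+3)\log_2\Lambda$ and $\Theta_s=\Lambda^{R+2-s}$. Before and after every halving we test whether $\varphi(\ell)\ge10^{-6}$. If so, we go to Ending~A.

\medskip\noindent\textbf{Opening.}
Run a primal pass from $\Omega_0$, coarsen by $4$, run a dual pass, and refine by $2$. All survivors are now heavy. Perform $H$ halvings.

\medskip\noindent\textbf{Rounds.}
Play the game of Theorem~\ref{few} on $L$ as the opponent. In round $s$, let $(\ell,v,q)$ be the current view. Multiply the proposal $e$ on the right by a constant so that $\max_iv_i^{-1}e_i=1$. This only conjugates the proposed tableaux, so they remain bounded by $\Phi$. Put $\zeta_i=\ell(v_i^{-1}e_i)-q_i$.
\begin{enumerate}
\item If $\zeta$ has spread at least $\Theta_s$, go to Step~4.
\item Move to the view $(\ell/(2\Theta_s),e,0)$. All survivors are heavy there by Lemma~\ref{change}. Apply Lemma~\ref{climb} and its mirror image. Adopt the coarser of the two gauges, and remember its index $j$ if it has one.
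\item Perform $H$ halvings, and put $\zeta=-q$ for the new current view. If $\zeta$ has spread at most $\Theta_s$, go to Ending~B.
\item The sorted entries of $\zeta$ have a gap of size at least $\Theta_s/(2n)$ with only finite entries above it. Locate one by bisection. Answer with the set $S$ below the gap.
\end{enumerate}
When the game stops, go to Ending~C.

Let $\Omega_s$, for $s\ge1$, be the view at the end of round $s$. Round $s$ moves the view by at most $\Theta_s+12\cdot2\Theta_s=25\Theta_s$, measured in the view at its start. A completed round ends with a gauge finer than the one it started with. Hence every later view is within distance $26\Theta_{s+1}$ of $\Omega_s$.

Measured in $\Omega_0$, the opening moves the view by at most $3+12+24$, and the rounds by at most $26\Theta_1\cdot2^{1-H}<1$. All current views after the opening have width at most $4/\Lambda^2$. This proves \eqref{safe} and the hypothesis on $2$-slices in Lemma~\ref{climb}.

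Each ending produces a set $P^\circ$ that contains the current $1$-slice of every primal survivor and avoids that of every dual survivor.

\medskip\noindent\textbf{Ending A.}
Here $10^{-6}\le\varphi(\ell)\le2\cdot10^{-6}$, whereas $\varphi\le10^{-7}$ for the gauge of $\Omega_0$. The current width is thus at most $1/10$. By \eqref{safe}, all witnesses are witnesses for the current view. Let $P^\circ$ be the separator from Lemma~\ref{direct}.

\medskip\noindent\textbf{Ending B.}
The first alternative of Lemma~\ref{climb} would have led to Ending~A, so we have an index $j$. By symmetry, assume that it is deep for the dual survivors. Its current depth for each of them is at least $2^H/\Lambda-\Theta_s\ge500$.

Coarsen by $2$, and for each survivor let $a$ be its largest height. Add $105$ to $q_j$. The height of $j$ is now at most $a-105$ for every survivor of either kind. Take a tableau with all levels at most $\varphi(\ell)$. Solve the block task on $J=I\setminus\{j\}$ with masses $(\alpha,\beta)$. By \eqref{safe}, Lemma~\ref{restrict} and its mirror image apply to all survivors. Let $P^\circ$ be the resulting separator together with $j$.

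\medskip\noindent\textbf{Ending C.}
Coarsen by $2$, and take a basis $B$ with all levels at most $\varphi(\ell)$. Join $i\in B$ to $k\in N$ if the level read for their entry is at least $-104$. Edges then have level at least $-105$, and non-edges at most $-103$.

We claim that this graph is disconnected. The basis $B$, and every basis obtained from it by pivoting on an edge, has levels at most $106$. By Lemma~\ref{change}, their levels in $\Omega_s$ are at most $g=212+26\Theta_{s+1}$. The gap in round $s$ was at least
\[
\Theta_s/(2n)>g+\log_2(n^2\Phi).
\]
Since the gauge of $\Omega_s$ has $\ell(2)\le1$, Lemma~\ref{gap} shows that all these bases are compatible. Theorem~\ref{few} now gives the claim.

Solve the block task on each component with masses $(\alpha,\beta)$, and let $P^\circ$ be the union of the separators. Lemma~\ref{restrict} and its mirror image apply, again with $a$ equal to the largest height.

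\subsection{Assembling the separator}

For $Q\subseteq I$, define masses
\[
(\alpha_i',\beta_i')=(\tfrac23\alpha_i,\,2\beta_i)\ \text{ for }i\in Q,\qquad
(\alpha_i',\beta_i')=(2\alpha_i,\,\tfrac23\beta_i)\ \text{ for }i\notin Q.
\]
Every product $\alpha_i\beta_i$ grows by $4/3$. A separator $\widehat Q$ for $(L,\Omega_0,\alpha',\beta')$ therefore costs one cheap call. If the core of a primal witness has mass greater than $3/4$ inside $Q$, its new mass is at most $\frac23+\frac43\cdot\frac14=1$. So $\widehat Q$ contains its claim. Likewise, $\widehat Q$ avoids the claim of a dual witness whose core has mass greater than $3/4$ outside $Q$.

To each pass we attach a set. For a primal pass let $Q=U$, and for a dual pass let $Q=I\setminus U$. Attach $Q$ itself to the first two passes and $\widehat Q$ to all later ones.

The set of a primal pass contains the claims of the survivors that it catches. It avoids the claims of all dual witnesses that survive at that time. The mirror statement holds for dual passes. For the later passes this follows from Lemma~\ref{pass}, heaviness and \eqref{safe}. For the first pass it is Lemma~\ref{pass} itself. For the second, the first pass increased depths by at most $3$, so all claims lie in the $1$-slices after coarsening by $4$.

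For each $i$, find the earliest pass that is either primal with $i$ in its set, or dual with $i$ outside its set. Put $i$ into the output exactly when that pass is primal. If there is no such pass, put $i$ into the output exactly when $i\in\widehat{P^\circ}$.

Let $i$ lie in the claim of a primal witness. No dual pass can decide $i$ while this witness survives. If the witness is caught, then that pass or an earlier primal pass puts $i$ into the output. If it is never caught, then it is heavy at the end, and $i\in\widehat{P^\circ}$. Dual witnesses are symmetric. The output is thus a separator.

A call performs $\poly$ operations and $\poly$ cheap calls. Its other recursive calls are either one direct case or calls on disjoint proper subsets of $I$. The latter form a tree with at most $2n$ nodes. The cost at rank $k$ is therefore at most $\poly$ times the cost at rank $k-1$. The recursion has depth $O(n\log n)$, and each nesting adds $\poly$ bits to the stored rationals. This proves Theorem~\ref{sep}.\qed

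\section{Proving the Farkas and duality theorems}\label{final}

\subsection{Feasibility}

By Theorem~\ref{farkas}, each index is positive in some nonnegative vector of exactly one of $L$ and $L^\perp$. Summing, we obtain nonnegative $x\in L$ and $y\in L^\perp$ whose supports partition $I$. Let $P(L)$ be the support of $x$.

\begin{lemma}[\texttt{complementaryPair}]\label{pair}
The set $P(L)$ can be found in $n^{O(\log n)}$ operations, with entries only read. Given exact entries, such $x$ and $y$ can be found within the same bound.
\end{lemma}

\begin{proof}
Take $\alpha_i=\beta_i=1/n$ and the view $(\log_u|\cdot|,1,0)$. For all sufficiently large $u$, both $x$ and $y$ are witnesses whose $1$-slices are their supports. The only separator is then $P(L)$.

We need not know such a $u$. The algorithm uses $u$ only by comparing its powers with computed elements. Answer these comparisons as if $u$ were infinitely large. Any finite run is a genuine run for all sufficiently large $u\in D$, so Theorem~\ref{sep} applies.

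Now fix $i\in P(L)$. For each $k\ne i$ in turn, impose $x_k=0$ if $i$ remains in the set $P$ of the restricted subspace. The final subspace is a line. Otherwise it would contain a nonzero vector vanishing at $i$, and moving along that vector would make one more coordinate zero. Gaussian elimination thus gives a nonnegative vector that is positive at $i$. Summing over $i$ gives $x$, and the mirror image gives $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainF}]
Apply Lemma~\ref{pair} to $L=\{(x,\tau,s):s=b\tau-Ax\}$. If the vector in $L$ has $\tau>0$, then $x\tau^{-1}$ is a solution. Otherwise the vector in $L^\perp$ has the form $(yA,-yb,y)\ge0$ with $-yb>0$.
\end{proof}

\subsection{Optimization}

Fourier--Motzkin elimination does not use commutativity. A linear function bounded above on a nonempty polyhedron therefore attains its maximum. We first approximate such a maximum, whatever its order of magnitude.

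\begin{lemma}[\texttt{approximateMaximum}]\label{approx}
Let $F=\{x\in L:x\ge0,\ x_\tau=1\}$ be nonempty. Let $x_j$ be bounded on $F$, where $j\ne\tau$. Its maximum can be found with relative error $2^{-\poly}$ in $n^{O(\log n)}$ operations.
\end{lemma}

\begin{proof}
Using Lemma~\ref{pair}, set to zero and delete the coordinates that vanish on $F$. If $j$ is among them, we are done. Then project away the support of the cone $\{x\in L:x\ge0,\ x_\tau=0\}$. The other maxima do not change, because a large vector of this cone repairs any negative entries in its support. Each remaining coordinate is bounded by Theorem~\ref{farkas}, so it has a maximum $p_i>0$. Theorem~\ref{mainF} decides whether $p_i\ge t$ for any given $t$.

For the analysis, scale by $p$ and take a basis $B$ with entries bounded by $4^n$. We claim that the entries of absolute value at least $1/(8n^3)$ form a connected graph. Otherwise let $J$ be a component avoiding $\tau$. Averaging maximizers gives $\bar x\in F$ with $1/n\le\bar x_i\le1$ for all $i$. Let $\xi\in L$ equal $\bar x$ on $N\cap J$ and vanish on $N\setminus J$. Up to an error $1/(8n^2)$, it equals $\bar x$ on $J$ and $0$ elsewhere. The vector $\bar x+4n\xi$ is then positive, at most $2$ at $\tau$, and at least $4$ on $J$. This contradicts the definition of $p$.

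The basis $B$ and its neighbours along this graph have entries bounded by $\Phi'=16^{n+1}n^3$. Put $\Psi=2n^2\Phi\Phi'$ and play the game of Theorem~\ref{few}. Normalize each proposal on the right so that $e_\tau=1$. Compare each $t_i=p_i^{-1}e_i$ with $\Psi^{-n},\dots,\Psi^n$ by feasibility tests.

Suppose that some $t_i$ lies outside $(\Psi^{-n},\Psi^n]$. Then some interval $(\Psi^a,\Psi^{a+1}]$ between $t_i$ and $t_\tau=1$ contains no $t_k$. Answer with $S=\{k:t_k\le\Psi^a\}$. By Lemma~\ref{gap} in the view $(\log_2|\cdot|,p,0)$, the basis $B$ and its neighbours stay compatible. The game cannot stop under such answers.

Hence within $R$ rounds some proposal determines $p_j$ up to the factor $\Psi^n\le2^{2^{\poly}}$. Bisection, first on the exponent of $2$ and then on the value, finishes with $\poly$ further tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainD}]
Test both programs by Theorem~\ref{mainF}, using the opposite ring for the dual. Assume that both are feasible. Then the maximum $\lambda$ exists, and by Theorem~\ref{farkas} it equals the dual minimum.

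For any given $\lambda_0$, we can approximate $\lambda-\lambda_0$ with relative error $2^{-\poly}$. A feasibility test decides whether $\lambda\ge\lambda_0$. If so, apply Lemma~\ref{approx} to the slack of the added constraint $cx\ge\lambda_0$. If not, apply it to the slack of $yb\le\lambda_0$ in the dual.

Consider the subspace
\[
L_\lambda=\{(x,\tau,s,\omega) : s=b\tau-Ax,\ \ \omega=cx-\lambda\tau\}.
\]
We do not know $\lambda$, but we know a basis, formed by $s$ and $\omega$. We show that every entry needed to compute $P(L_\lambda)$ can be read.

Each subspace met by the algorithm arises from $L_\lambda$ by known scalings, by setting coordinates to zero, and by projecting. A tableau entry $t$ is the value of one scaled coordinate $\chi$ when the nonbasic coordinates form a unit vector. All equations involved are known, except $f=0$ for $f=cx-\omega-\lambda\tau$. Let $Z$ be the affine space defined by the known equations.

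If $\chi$ is constant on $Z$, we know $t$. Otherwise choose $z\in Z$ with $\chi(z)=0$, and a direction $d$ of $Z$ with $\chi(d)=1$. The zero set of $f$ in $Z$ is nonempty and lies in the hyperplane $\chi=t$, so it equals that hyperplane. Thus $f(d)\ne0$ and
\[
t=-f(d)^{-1}f(z).
\]
Each of $f(d)$ and $f(z)$ is either known or has the form $(\lambda_0-\lambda)a$ with known $\lambda_0$ and $a$. Two approximations therefore suffice to read $t$.

Lemma~\ref{pair} now gives $P=P(L_\lambda)$ with $n^{O(\log n)}$ readings, each costing $n^{O(\log n)}$ operations. By optimality, $\tau\in P$ and $\omega\notin P$. Use Theorem~\ref{mainF} to find a feasible $x$ such that $x$ and $s=b-Ax$ vanish outside $P$. One exists, since every optimal solution qualifies. Pair $(x,1,s,cx-\lambda)$ with a nonnegative vector of $L_\lambda^\perp$ whose support is the complement of $P$. This gives $cx=\lambda$. One more feasibility test finds a dual solution with $yb\le cx$.
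\end{proof}

\section{Counterexamples}\label{counter}

Let $G$ be the wreath product $\mathbb Z\wr\mathbb Z$, generated by $a$ and $t$, in which the elements $a_k=t^kat^{-k}$ commute. Declare $(\prod_ka_k^{m_k})t^m>1$ if $m>0$, or if $m=0$ and the last nonzero $m_k$ is positive. This order is invariant under conjugation. The Malcev--Neumann construction~\cite{Neumann} embeds $G$, with its order, in the positive elements of a linearly ordered division ring $D$. Each $a_{k+1}$ exceeds all powers of $a_k$.

\subsection{Exponentially many orders of magnitude}

Let $g_1,\dots,g_{2r+1}$ be the sequence $t^{-1},t^{-2},t^{-4},\dots,t^{-2^{r-1}},a,t,t^2,t^4,\dots,t^{2^{r-1}}$. Consider the subspace on $n=6r+4$ coordinates defined by
\[
x_{j-1}=s_j+s_j',\qquad x_j=s_j+g_js_j'\qquad(1\le j\le2r+1).
\]
Make $x_0$ and one of each pair $s_j,s_j'$ nonbasic. The entry in row $x_{2r+1}$ and column $x_0$ is the product, in reverse order, of those $g_j$ for which $s_j$ is nonbasic. All of $a_0,\dots,a_{2^r-1}$ occur in this way. A single subspace thus has $2^{(n-4)/6}$ tableau entries, each larger than every power of the previous one.

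\subsection{The primal--dual system is not linear}

Over a field, one optimizes by adding $cx=yb$ to the primal and dual constraints. Over $D$, the equation $ax=ya$ has the solution $(1,1)$ but not $(t,t)$. Its solutions form neither a left nor a right subspace, so Theorem~\ref{mainF} does not apply to it.

\section{Related work}\label{related}

\subsection{Linear programming}

For real data, the strongly polynomial algorithm of~\cite{OLP} and its acceleration by Li, Tang and Fang~\cite{LTF} are faster than ours. As described in~\cite{LTF}, they restart whenever a minor reveals a new independent scale, and a counting argument limits the number of such scales to $O(n^2\log n)$. Section~\ref{counter} rules out any such limit over division rings.

The analyses of Kalai~\cite{Kalai} and of Matou\v sek, Sharir and Welzl~\cite{MSW} are combinatorial, which is why they survive over $D$. In the related abstract model of acyclic unique sink orientations, Balig\'acs, Disser and Mosis~\cite{BDM} proved a lower bound of $n^{\Omega(\log n)}$ queries. It implies no lower bound for our problem.

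\subsection{Techniques}

\begin{itemize}
\item Two families of masses, capped passes and reweighting are taken from OpenAI's algorithm for mean-payoff games~\cite{OMP}, which builds on Parys~\cite{Parys}. Lemma~\ref{pass} and the assembly of the separator adapt that argument. Soleymani and Farina~\cite{SF} give a quasi-polynomial recursion for $\ell_\infty$ contractions. The bounds in~\cite{OMP,SF} depend on the number of bits of precision.
\item Deriving coordinate rescalings from an approximate solution goes back to Chubanov~\cite{Chubanov}.
\item Theorem~\ref{few} combines the perceptron argument~\cite{Novikoff} with rescaling across a gap, as in the matrix scaling of Linial, Samorodnitsky and Wigderson~\cite{LSW}. Lemma~\ref{gap} is a noncommutative form of a monotonicity property of valuated matroids~\cite{DW}.
\item Running an algorithm at the unknown optimum is Megiddo's parametric search~\cite{Megiddo}. Here Lemma~\ref{approx} replaces the root finding that this method normally needs.
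\end{itemize}

\section{Conclusion}

The axioms that suffice to prove the Farkas lemma also suffice to find its certificates, and to solve linear programs, in quasi-polynomially many operations. We have not decided whether polynomially many operations are enough. Our bound counts operations in $D$ and says nothing about the size of intermediate elements in a particular representation. It also does not cover Bartl's most general theorem, in which the unknowns lie in an arbitrary ordered module. Unlike the results of~\cite{DK}, the proofs here have not been machine-checked.

\section*{Appendix: what depends on what}

\begin{center}
\begin{tabular}{ll}
Result & Main ingredients\\ \hline
\texttt{fewProposals} & Lemma~\ref{bounded}\\
\texttt{separation} & Theorem~\ref{few}; Lemmas~\ref{gap}, \ref{direct}, \ref{restrict}, \ref{pass}, \ref{climb}\\
\texttt{quasipolyFarkas} & Theorems~\ref{farkas}, \ref{sep}; Lemma~\ref{pair}\\
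\texttt{quasipolyDuality} & Theorems~\ref{mainF}, \ref{few}; Lemmas~\ref{pair}, \ref{approx}
\end{tabular}
\end{center}

\end{document}
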